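# Communication-Optimal Adaptive Methods for Strongly Monotone Elliptic Problems on Overlapping Patches

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much information the patches of an overlapping domain decomposition must exchange in order to solve a nonlinear elliptic problem. The operator is local, strongly monotone and Lipschitz continuous on bounded subsets of $H_0^1(\Omega)$, where $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz domain. The patches overlap up to the boundary, and each processor knows the equation on its own patch only. We show that $O(\log^d(1/\varepsilon))$ bits suffice to reach the energy error $\varepsilon$, without any smoothness of the coefficients or the solution. This order is optimal, already for the Poisson equation, if $\Omega$ contains two balls such that no patch meets both. The patches may be discretized independently. If each carries a local wavelet basis in which the solution is approximable with rate $s$, and if the usual single-basis routines and cell integrals are available, the same method needs only $O(\varepsilon^{-1/s})$ operations. Finally, for the unit cube divided into subcubes of side $r$ with overlap $\delta$, the optimal number of bits is of exact order $r^{-1}\delta^{1-d}\log^d(1/\varepsilon)$ for small $\varepsilon\le\delta\le r/4$, when local work is not counted.

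**Mathematics Subject Classification:** 35J60, 65N55, 65T60, 65Y05, 65Y20, 68Q11

**Key Words:** Adaptive algorithms, nonlinear operator equations, overlapping domain decomposition, wavelets, communication complexity, optimal computational complexity

## 1 Introduction

Adaptive wavelet methods solve a large class of nonlinear elliptic problems at the cost of a best tree approximation of the solution [7]. Since wavelet bases are hard to construct on general domains, it is attractive to cover the domain by overlapping patches and to work with the union of the local bases, an *aggregated frame* [8, 18]. Kappei [11] carried this approach over to semilinear problems. His optimality theorem assumes that a projector, which removes the redundancy of the frame, is compressible and preserves tree approximation rates. Schwarz methods with optimal rates have been developed as an alternative [9, 19].

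One motivation in [11] is that the patches can be given to different processors. The recovery of the coefficients of the nonlinear term is indeed done there patch by patch. The iteration as a whole, however, needs the active coefficients of the neighbouring patches in the overlap, and their number is in general a power of $1/\varepsilon$. This raises the question of how much the patches really have to know about each other. We formulate it as a problem of *communication complexity*, as was done for finite-dimensional convex optimization in [20]: each processor knows the equation on its patch, and we count all bits that are sent.

Our first main result is that $O(\log^d(1/\varepsilon))$ bits, sent in $O(\log(1/\varepsilon))$ rounds, are sufficient (Theorem 3.1). This holds on a Lipschitz domain for every local, strongly monotone operator that is Lipschitz continuous on bounded sets, provided the patches overlap up to the boundary. It covers quasilinear equations with measurable coefficients, monotone reaction terms of critical growth, and right-hand sides in $H^{-1}$. For such problems the solution need not be approximable with any algebraic rate. The order is optimal whenever there are two balls in $\Omega$ such that no patch meets both (Theorem 5.1).

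Our second main result is that minimal communication is compatible with optimal work (Theorem 4.1). Suppose that the solution is locally approximable with rate $s$ in the wavelet basis of each patch, and that the residual and coarsening routines for a *single* basis and the integrals of wavelets over grid cells are available. Then the same method needs $O(\varepsilon^{-1/s})$ operations. No processor ever evaluates a wavelet of another patch. Thus the projector, the stiffness entries between different patches and the grading of trees across patches all disappear.

The method proceeds in stages, each of which halves the error and gives up a thin shell of the overlap. With $k\approx\log(1/\varepsilon)$ stages, the shells have width about $1/k$ and consist of about $k^{d-1}$ cells. Once the cell means in these shells are prescribed, the local problems almost decouple. The processors need these means to about $k$ binary digits, but they already know all except a bounded number of digits per cell, on average, from the preceding stage. Only the missing information is transmitted.

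The closest earlier idea is *segmental refinement*, proposed for parallel multigrid by Brandt and Diskin [6], where buffer zones replace communication on fine grids. As reported in [1], a term $\log^d$ already occurs in Brandt's count of the storage for these buffers. The version studied in [1] reduces the communication across a bisection of an $n^3$ grid to $O(n\log^3n)$, with accuracy supported by experiments. For linear equations with rough coefficients, local solution spaces are known to have nearly exponentially decaying widths [3, 4]. The decoupling by coarse constraints is the principle of the localized orthogonal decomposition [15]. It has been extended to monotone problems by linearization [21], and to nonlinear local problems with an energy structure [13]. Our Lemma 3.2 is an estimate of this kind, proved by hole-filling [22]. We are not aware of an earlier determination of the number of bits, or of a method that combines polylogarithmic communication with optimal adaptive work.

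The paper has the following structure. Section 2 fixes the setting. Section 3 contains the iteration and the bound on its communication, and Section 4 its realization by wavelets. Optimality is proved in Section 5. In Section 6 we determine, for the unit cube and without counting local work, the exact dependence on the number of patches and the width of the overlap.

## 2 Nonlinear Problems on Overlapping Patches

### 2.1 The General Setting

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain, and let $H:=H_0^1(\Omega)$ with norm $\|v\|:=\|\nabla v\|_{L_2}$. Functions in $H$ are extended by zero. We fix $R\ge1$ and a non-decreasing function $L\ge1$, and consider the equation

$$F(u)=0,\qquad F:H\to H'.\tag{2.1}$$

**Assumption 2.1** *We have $\|F(0)\|_{H'}\le R$, and for all $v,w,\varphi\in H$:*

- *(Monotonicity) $\langle F(v)-F(w),v-w\rangle\ge\|v-w\|^2$.*
- *(Stability) $\|F(v)-F(w)\|_{H'}\le L(\max\{\|v\|,\|w\|\})\,\|v-w\|$.*
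- *(Locality) If $v=w$ a.e. on an open set and $\varphi=0$ a.e. outside this set, then $\langle F(v),\varphi\rangle=\langle F(w),\varphi\rangle$.*

By the Browder–Minty theorem, (2.1) has a unique solution $u$, and $\|u\|\le R$. The same theorem gives unique Galerkin solutions on closed affine subspaces.

Up to scaling, Assumption 2.1 holds for

$$F(v)=-\operatorname{div}a(\cdot,\nabla v)+G(v)-f,\qquad f\in H',$$

under the following conditions. The flux $a$ is measurable in its first argument and uniformly strongly monotone and Lipschitz continuous in its second, with $a(\cdot,0)\in L_2$. The function $G$ is non-decreasing and $|G'(y)|\le C(1+|y|)^{p-1}$, where $p\ge1$ and $(d-2)p\le d+2$. This includes the model problem $-\Delta u+u^3=f$ of [11].

**Assumption 2.2** *The patches $\Omega_1,\dots,\Omega_M$ are open subsets of $\Omega$. Every point of $\overline\Omega$ has a neighbourhood whose intersection with $\Omega$ lies in one patch.*

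This is what we mean by overlap up to the boundary. It excludes, for example, the covering of an L-shaped domain by two rectangles, unless a patch around the re-entrant corner is added. We write $H_i:=H_0^1(\Omega_i)\subset H$.

### 2.2 Protocols

Processor $i$ knows the numbers $\langle F(v),\varphi\rangle$ for $v,\varphi\in H_i$, and nothing else about $F$. The geometry, $R$, $L$ and the tolerance $\varepsilon\in(0,1/2)$ are known to all.

A *protocol* proceeds in rounds. In each round, each processor broadcasts a self-delimiting binary string that depends on its own data and on the earlier messages. At the end, processor $i$ returns some $w_i\in H_i$. The protocol has *accuracy* $\varepsilon$ if

$$\Big\|u-\sum_iw_i\Big\|\le\varepsilon$$

for every $F$ satisfying Assumption 2.1. Its *communication* is the worst-case total length of all messages. A protocol with communication $b$ has at most $2^b$ different transcripts.

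### 2.3 Cubes, Shells and Cell Means

For $r>0$, let $x_i$ run through the points of $r\mathbb Z^d$ for which $B_i(r)$ meets $\Omega$, where $B_i(t):=\{x:|x-x_i|_\infty<t\}$. By compactness we can fix $r$ so small that each $B_i(4r)\cap\Omega$ lies in a patch. One processor can do the work of several cubes. Up to the end of Section 4 we therefore assume that there is one processor per cube and that $B_i(4r)\cap\Omega\subset\Omega_i$, repeating patches if necessary.

Let $\chi_i$ be the multilinear hat function on $B_i(r)$, so that $\sum_i\chi_i=1$ on $\Omega$. Let $\theta_i$ be a fixed Lipschitz function that equals $1$ on $B_i(2r)$ and vanishes outside $B_i(3r)$. Multiplication by $\chi_i$ or $\theta_i$ maps $H$ boundedly into $H_i$.

The method has two parameters, a multiple $K\ge8$ of four and a number $\gamma\in(0,1]$. They will be fixed in Lemma 3.4. Each stage also has a mesh size $h=2^{-j}r$ and a radius $t\in h\mathbb N$ with $r+Kh\le t\le2r$. Constants hidden in '$\lesssim$' are independent of $F$, the tolerances, $h$, $t$, $K$ and $\gamma$. Constants in $O(\cdot)$ may depend on $K$ and $\gamma$.

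*Cells* are the open cubes of the grid $h\mathbb Z^d$, and the *shells* are the sets $B_i(t)\setminus B_i(t-Kh)$. Let $S$ be the set of cells that lie in $\Omega$ and in at least one shell, and put

$$S_i:=\{Q\in S:Q\subset B_i(t)\},\qquad N:=\#S=O(h^{1-d}).$$

Let $\mu_Qv$ be the mean of $v$ over $Q$, and $\mu v:=(\mu_Qv)_{Q\in S}$. With $|\cdot|$ the Euclidean norm, we set $|m|_h:=h^{d/2-1}|m|$.

Let $b_Q$ be the tensor product quadratic bubble on the cube concentric with $Q$ and of half its side, normalized by $\mu_Qb_Q=1$. For $\mathsf bm:=\sum_Qm_Qb_Q$ we have $\mu\mathsf bm=m$ and

$$|\mu v|_h\le h^{-1}\|v\|_{L_2(\bigcup S)},\qquad\|\mathsf bm\|+h^{-1}\|\mathsf bm\|_{L_2}\lesssim|m|_h.\tag{2.2}$$

The first inequality also holds with $S$ replaced by any subset. If a cell $Q$ is not contained in $\Omega$, then a fixed fraction of the concentric cube $3Q$ lies outside $\Omega$, since $\Omega$ is Lipschitz. Hence Poincaré's inequality gives, for $v\in H$,

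$$\|v\|_{L_2(Q)}\lesssim h\|\nabla v\|_{L_2(3Q)}\qquad\text{if }\mu_Qv=0\text{ or }Q\not\subset\Omega.\tag{2.3}$$

The next stage will have a mesh size $h'\in[h,8h]$. Its radius $t'$ is the largest multiple of $h'$ with $t'\le t-Kh$, and its vector of means is denoted by $\mu'$.

**Lemma 2.1**

*(i) If $v\in H$ and $\mu v=0$, then $|\mu'v|_{h'}\lesssim K^d\|v\|$.*

*(ii) There is a linear isometry $E:\mathbb R^N\to H$, depending only on the geometry, such that $\mu E$ is bijective and $\mu E\xi=\mu v$ implies $|\xi|\lesssim\|v\|$ for all $v\in H$.*

**Proof:** (i) Each cell $Q'$ of a new shell is the centre of a cube $P$ of side $\lesssim Kh$ that contains $3Q$ for some cell $Q$ of the corresponding old shell. Estimate (2.3) applies to $Q$. Together with Poincaré's inequality on $P$, it gives $\|v\|_{L_2(Q')}\lesssim Kh\|\nabla v\|_{L_2(P)}$. Every point lies in $\lesssim K^d$ of the cubes $P$. Summing the squares and using (2.2) gives the bound $K^{1+d/2}\|v\|\le K^d\|v\|$.

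(ii) Let $X_h\subset H$ be spanned by the $b_Q$, $Q\in S$, and by those hat functions of the grid whose open support lies in $\Omega$. Let $I_hv$ be the combination of these hat functions whose coefficients are the means of $v$ over their supports. The usual local Poincaré estimates give

$$\|I_hv\|+h^{-1}\|v-I_hv\|_{L_2}\lesssim\|v\|,$$

where the omitted nodes are treated as in (2.3). Thus $I_hv+\mathsf b\mu(v-I_hv)\in X_h$ has the same means as $v$, and norm $\lesssim\|v\|$. Let $E$ be an isometry onto the orthogonal complement of $X_h\cap\ker\mu$ in $X_h$. The elements of this complement have the least norm in $X_h$ for their means, which proves the claim. □

The functions $E_\nu:=Ee_\nu$, $\nu=1,\dots,N$, are piecewise polynomial. They are computed by linear algebra in dimension $O(h^{-d})$.

## 3 Iterative Solution by Exchange of Cell Means

### 3.1 A Reduced Problem

Each processor holds a function $v_i\in H_i$. These functions need not agree in the overlap, and they need not be accurate outside $B_i(t)$.

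**Definition 3.1** *The family $(v_i)$ is $\eta$-admissible for $(t,h)$ if there are $U_i\in H$ such that, for all $i,j$,*

$$U_i=v_i\text{ on }B_i(t),\qquad\|U_i-u\|\le\eta,\qquad|\mu(U_i-U_j)|_h\le\eta.\tag{3.1}$$

Let such a family be given, with $\eta\le\eta_*$. We shall apply the stability of $F$ only to functions at distance $\lesssim\eta$ from $u$. We fix $\eta_*\le1$ so small that all these functions lie in the ball of radius $R+1$. Then only the constant $L(R+1)$ enters the estimates.

Assign to each $Q\in S$ an *owner* $j$ with $Q\in S_j$. Put $\Delta:=\eta h^{1-d/2}N^{-1/2}$, and let $m_Q^0$ be the owner's mean $\mu_Qv_j$, rounded to the nearest multiple of $\Delta$. By (3.1),

$$|m^0-\mu U_i|_h\lesssim\eta\qquad\text{for all }i.\tag{3.2}$$

For $\xi\in\mathbb R^N$ put $m^\xi:=m^0+\mu E\xi$. Define $u_\xi\in H$ and $\Phi(\xi)\in\mathbb R^N$ by

$$\mu u_\xi=m^\xi,\qquad\langle F(u_\xi),\varphi\rangle=0\quad(\varphi\in\ker\mu),\qquad\Phi(\xi):=\big(\langle F(u_\xi),E_\nu\rangle\big)_\nu.\tag{3.3}$$

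**Lemma 3.1** *There is a $\xi^*$ with $u_{\xi^*}=u$ and $|\xi^*|\lesssim\eta$. There are constants $\alpha>0$ and $\varrho<1$, independent of $K$ and $h$, such that for*

$$|\xi-\xi^*|\le|\xi^*|+\eta\tag{3.4}$$

*we have $\|u_\xi-u\|\lesssim|\xi-\xi^*|$ and $|\xi-\alpha\Phi(\xi)-\xi^*|\le\varrho|\xi-\xi^*|$.*

**Proof:** Define $\xi^*$ by $m^{\xi^*}=\mu u$. Then $u_{\xi^*}=u$. The function $E\xi^*$ has the same means as $u-U_1-\mathsf b(m^0-\mu U_1)$, so (3.2) and Lemma 2.1(ii) give $|\xi^*|\lesssim\eta$.

Let $w:=u+E(\xi-\xi^*)$. Since $u_\xi-w\in\ker\mu$, monotonicity and (3.3) give

$$\|u_\xi-w\|^2\le-\langle F(w),u_\xi-w\rangle\lesssim|\xi-\xi^*|\,\|u_\xi-w\|.$$

Hence $\|u_\xi-u\|\lesssim|\xi-\xi^*|$, and therefore $|\Phi(\xi)|\lesssim|\xi-\xi^*|$. Moreover, by Lemma 2.1(ii),

$$\Phi(\xi)\cdot(\xi-\xi^*)=\langle F(u_\xi),u_\xi-u\rangle\ge\|u_\xi-u\|^2\gtrsim|\xi-\xi^*|^2.$$

Expanding $|\xi-\xi^*-\alpha\Phi(\xi)|^2$ now gives the contraction for small $\alpha$. □

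### 3.2 The Local Problems

The function $u_\xi$ depends on the data of all patches. We show that $\Phi(\xi)$ can nevertheless be approximated by local computations. Let $\xi$ satisfy (3.4), and suppose that processor $i$ knows $\xi$ and the entries of $m^0$ on $S_i$. We need the following building block.

**LOCAL**$_i[\xi]\to(z_i,y_i)$ determines $z_i\in H_i$ and $y_i\in\mathbb R^N$ such that

$$\begin{aligned}
&\text{(L1)}\quad\|z_i-v_i\|\lesssim\eta,\\
&\text{(L2)}\quad\big|(\mu z_i-m^\xi)|_{S_i}\big|_h\le\gamma\eta,\\
&\text{(L3)}\quad|\langle F(z_i),\varphi\rangle|\le\gamma\eta\|\varphi\|\quad\text{for all }\varphi\in\ker\mu\text{ vanishing outside }B_i(t-h),\\
&\text{(L4)}\quad\big|y_i-(\langle F(z_i),\chi_iE_\nu\rangle)_\nu\big|\le\gamma\eta.
\end{aligned}$$

If local work is not counted, this is always possible. The function

$$p:=\theta_iE\xi+\mathsf b\big((m^0-\mu v_i)|_{S_i}\big)\in H_i\tag{3.5}$$

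satisfies $\|p\|\lesssim\eta$ and $\mu(v_i+p)=m^\xi$ on $S_i$. Let $W_0\subset H_i$ consist of the elements of $\ker\mu$ that vanish outside $B_i(t)$. Let $z_i=v_i+p+w$ be the Galerkin solution in $v_i+p+W_0$. By monotonicity and locality,

$$\|w\|^2\le-\langle F(U_i+p),w\rangle\lesssim\eta\|w\|.$$

So (L1)–(L3) hold, and (L4) is met by exact evaluation.

**Lemma 3.2** *There is a constant $q<1$, independent of $K$, $\gamma$ and $h$, such that the following holds with $\vartheta:=q^K+\gamma$. Any output of* **LOCAL**$_i[\xi]$ *satisfies*

$$z_i=u_\xi+\varphi_i-\beta_i\quad\text{on }B_i(t-Kh+h),\tag{3.6}$$

*where $\varphi_i\in\ker\mu$, $\|\varphi_i\|\lesssim\vartheta\eta$ and $\|\beta_i\|+h^{-1}\|\beta_i\|_{L_2}\lesssim\gamma\eta$. Furthermore,*

$$|y_i|\lesssim\eta,\qquad\Big|\sum_iy_i-\Phi(\xi)\Big|\lesssim\vartheta\eta.\tag{3.7}$$

**Proof:** We write $B(\tau):=B_i(\tau)$. Put

$$\beta_i:=\mathsf b\big((m^\xi-\mu z_i)|_{S_i}\big),\qquad Z:=U_i+z_i-v_i+\beta_i,\qquad e:=Z-u_\xi.$$

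The bound for $\beta_i$ follows from (L2) and (2.2). We have $Z=z_i+\beta_i$ on $B(t)$, $\|e\|\lesssim\eta$, and $\mu_Qe=0$ for $Q\in S_i$. By locality and stability, the test functions in (L3) satisfy

$$|\langle F(Z),\varphi\rangle|\lesssim\gamma\eta\|\varphi\|.\tag{3.8}$$

Let $\tau\in[t-Kh,t-3h]$ be a multiple of $h$. Choose cut-off functions $\zeta$ and $\tilde\zeta$ with values in $[0,1]$ and gradients $\lesssim h^{-1}$. The first equals $1$ on $B(\tau)$ and vanishes outside $B(\tau+h)$. The second equals $1$ on $B(\tau+h)$ and vanishes outside $B(\tau+2h)$. Define

$$\varphi:=\zeta e-\mathsf b\mu(\zeta e),\qquad\psi:=\tilde\zeta e-\varphi.$$

The means of $\zeta e$ vanish on all cells of $S$ outside $B(\tau+h)\setminus B(\tau)$. Thus $\varphi\in\ker\mu$ equals $e$ on $B(\tau)$ and vanishes outside $B(\tau+h)$, while $\psi$ vanishes outside $B(\tau+2h)\setminus B(\tau)$. Every cell of this last ring belongs to $S_i$ or is not contained in $\Omega$, so (2.3) applies to $e$ there. With $\mathcal E(\tau):=\|\nabla e\|_{L_2(B(\tau))}^2$ we obtain

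$$\|\varphi\|\lesssim\eta,\qquad\|\psi\|^2\lesssim\mathcal E(\tau+3h)-\mathcal E(\tau-h).$$

On $B(\tau+h)$ we have $Z=u_\xi+\varphi+\psi$. Monotonicity, (3.3) and locality therefore give

$$\|\varphi\|^2\le\langle F(u_\xi+\varphi),\varphi\rangle=\langle F(u_\xi+\varphi)-F(u_\xi+\varphi+\psi),\varphi\rangle+\langle F(Z),\varphi\rangle.$$

By stability and (3.8), $\|\varphi\|\lesssim\|\psi\|+\gamma\eta$. Hence

$$\mathcal E(\tau-h)\le\|\varphi\|^2\le C\big(\mathcal E(\tau+3h)-\mathcal E(\tau-h)+\gamma^2\eta^2\big).\tag{3.9}$$

With $q^8:=C/(1+C)$ this implies $\mathcal E(\tau-h)\le q^8\mathcal E(\tau+3h)+\gamma^2\eta^2$. We iterate this inequality $K/4-1$ times, starting from $\tau=t-3h$, and find

$$\mathcal E(t-Kh+4h)\lesssim\vartheta^2\eta^2.$$

Let $\varphi_i$ be the function $\varphi$ for $\tau=t-Kh+h$. Then (3.6) holds, and (3.9) gives $\|\varphi_i\|\lesssim\vartheta\eta$.

Finally, $\chi_i$ vanishes outside $B(r)$. By (3.6) we may replace $z_i$ in (L4) by $u_\xi+\varphi_i-\beta_i$. Since $\chi_iE$ is uniformly bounded and $\sum_i\chi_iE=E$, stability gives (3.7). □

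### 3.3 Transmission of the Means

The integers $m_Q^0/\Delta$ may have about $\log(1/\eta)$ digits, so sending them in full would be too expensive. However, every receiver already has a good approximation. The next lemma combines the colouring technique for coding with side information [16] with Reed–Solomon syndromes [14].

**Lemma 3.3** *A vector $x\in\mathbb Z^N$ can be encoded in $O(N)$ bits so that it can be recovered from the code and any $y\in\mathbb Z^N$ with $|x-y|\le2\sqrt N$. Encoding and decoding take $\exp(O(\log^2(N+1)))$ operations.*

**Proof:** It suffices to recover $x$ modulo $P:=\lfloor4\sqrt N\rfloor+1$. After padding with zeros, split $x$ and $y$ into $n=\lceil N/l\rceil$ blocks $x_j,y_j$ of length $l:=\lceil\log_2(N+1)\rceil$. Equip $(\mathbb Z/P\mathbb Z)^l$ with the quotient of the Euclidean distance.

Let $a\ge0$ be an integer. By a volume estimate, a ball of radius $2^{a+2}\sqrt l$ has at most $(C2^a)^l$ points, with an absolute constant $C\ge2$. Greedy colouring gives a map $c_a$ with at most this many values that separates any two distinct points at distance at most $2^{a+2}\sqrt l$. We regard its values as elements of a prime field with between $(C2^a)^l$ and $2(C2^a)^l$ elements. This field has more than $n$ elements.

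Suppose that the receiver knows $c_a(x_j)$ for all $j$. It searches for the point of this colour within distance $2^{a+1}\sqrt l$ of $y_j$. This recovers $x_j$ whenever $|x_j-y_j|\le2^{a+1}\sqrt l$. Since $|x-y|^2\le4nl$, fewer than $4^{-a}n$ blocks are wrong. If $4^{-a}n\le1$, we are done.

Otherwise the receiver can compute $(c_{a+1}(x_j))_j$ with at most $n_a:=\lfloor4^{-a}n\rfloor$ wrong entries. The $2n_a$ field elements

$$\sum_{j=1}^nc_{a+1}(x_j)\,j^\nu,\qquad0\le\nu<2n_a,$$

determine these errors, because any set of at most $2n_a$ columns of this Vandermonde matrix is independent. Reed–Solomon decoding finds the errors in polynomial time.

The code consists of all $c_0(x_j)$ and of these sums for all $a$ with $4^{-a}n>1$. Its length is $O\big(\sum_a4^{-a}n(a+1)l\big)=O(N)$. There are $O(\log(N+1))$ colourings, and each costs $P^{O(l)}$ operations. □

If $j$ owns cells of $S_i$, then by (3.1) the roundings of $\mu v_j/\Delta$ and $\mu v_i/\Delta$ on these cells differ by at most $2\sqrt N$ in the Euclidean norm. Applying Lemma 3.3 to each pair $(j,i)$, we can therefore inform every processor $i$ of $m^0|_{S_i}$ with $O(N)$ bits in one round.

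### 3.4 The Algorithm

To allow for coarsening, we admit one more local routine.

**REDUCE**$_i[z_i]\to v_i'$ determines $v_i'\in H_i$ with $v_i'=z_i+g_i$ on $B_i(t')$, for some $g_i\in H$ satisfying $\|g_i\|+h^{-1}\|g_i\|_{L_2}\lesssim\vartheta\eta$.

The choice $v_i'=z_i$ is always allowed. Let $T$ be the least positive integer with $\varrho^T\le\gamma$.

**Algorithm 1.** **STAGE**$[F,\eta,t,h,(v_i)]\to(v_i')$

1. Transmit $m^0|_{S_i}$ to each processor $i$ by Lemma 3.3. Set $\xi:=0$.
2. Repeat $T$ times: each processor computes $(z_i,y_i):=\mathbf{LOCAL}_i[\xi]$, rounds the entries of $y_i$ to multiples of $\gamma\eta/\sqrt N$, and broadcasts the result $\tilde y_i$. All processors set $\xi:=\xi-\alpha\sum_i\tilde y_i$.
3. Each processor computes $(z_i,y_i):=\mathbf{LOCAL}_i[\xi]$ and $v_i':=\mathbf{REDUCE}_i[z_i]$.

**Lemma 3.4** *The parameters $K$ and $\gamma$ can be fixed, independently of $h$ and $\eta$, so that* **STAGE** *maps every $\eta$-admissible family for $(t,h)$ to an $\eta/2$-admissible family for $(t',h')$. It uses $O(h^{1-d})$ bits and $O(1)$ rounds.*

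**Proof:** As long as (3.4) holds, Lemmas 3.1 and 3.2 show that one update replaces $|\xi-\xi^*|$ by at most $\varrho|\xi-\xi^*|+C\vartheta\eta$. For small $\vartheta$, (3.4) is therefore preserved. In step 3 we thus have

$$\|u_\xi-u\|\lesssim|\xi-\xi^*|\lesssim\vartheta\eta.\tag{3.10}$$

Put $U_i':=u_\xi+\varphi_i-\beta_i+g_i$. Then $U_i'=v_i'$ on $B_i(t')$ and $\|U_i'-u\|\lesssim\vartheta\eta$. The term $u_\xi$ cancels in $U_i'-U_j'$. Using Lemma 2.1(i) for $\varphi_i-\varphi_j$ and (2.2) for the other terms, we get

$$|\mu'(U_i'-U_j')|_{h'}\lesssim K^d(q^K+\gamma)\eta.$$

Choosing first $K$ large and then $\gamma$ small gives $\eta/2$-admissibility.

Step 1 uses $O(N)$ bits. By (3.7), each message in step 2 is an integer vector of Euclidean norm $O(\sqrt N)$, and hence of $\ell_1$-norm $O(N)$. It can be written in $O(N)$ bits, even in unary notation. □

Since a stage requires $\eta\le\eta_*$, we start by continuation. For $0\le\sigma\le1$, the operator $F^\sigma:=F-(1-\sigma)F(0)$ satisfies Assumption 2.1, and each processor knows its restriction. By monotonicity, the zeros $u^\sigma$ satisfy $u^0=0$ and $\|u^\sigma-u^{\sigma'}\|\le R|\sigma-\sigma'|$. Put

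$$n_0:=\lceil2R/\eta_*\rceil,\qquad\sigma_n:=\min\{1,n/n_0\},\qquad\eta_n:=\eta_*\min\{1,2^{n_0-n}\}.$$

Let $C_\chi$ be the sum of the norms of the multipliers $\chi_i$ on $H$. Let $k\ge n_0$ be minimal with $C_\chi\eta_k\le\varepsilon$, so that $k=O(\log(1/\varepsilon))$. For $1\le n\le k$, let $h_n$ be the largest number $2^{-j}r$ with

$$h_n\le\frac r{6K}\max\Big\{\frac1k,\frac1{(k-n+1)^2}\Big\},\tag{3.11}$$

and put $h_{k+1}:=h_k$. The first term in the maximum controls the communication. The second makes the last, most expensive stages use coarse grids, and it will control the work.

**Algorithm 2.** **SOLVE**$[\varepsilon]\to(w_i)$

1. Set $v_i:=0$ and $t_1:=2r$.
2. For $n=1,\dots,k$: set $(v_i):=\mathbf{STAGE}[F^{\sigma_n},\eta_n,t_n,h_n,(v_i)]$, where $h'=h_{n+1}$, and set $t_{n+1}:=t'$.
3. Return $w_i:=\chi_iv_i$.

**Theorem 3.1** *Under Assumptions 2.1 and 2.2,* **SOLVE** *has accuracy $\varepsilon$. It uses $O(\log^d(1/\varepsilon))$ bits in $O(\log(1/\varepsilon))$ rounds. With exact local solves, the constants depend only on $\Omega$, the patches, $R$ and $L$.*

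**Proof:** By (3.11), $h_n\le h_{n+1}\le8h_n$. Thus $t_n-t_{n+1}\le(K+8)h_n\le2Kh_n$. The maxima in (3.11) sum to less than $3$, so $t_{k+1}\ge r$. Hence all stages meet the requirements of Section 2.3.

We claim that the input of stage $n$ is $\eta_n$-admissible with respect to $u^{\sigma_n}$. For $n=1$ this holds with $U_i=0$. Each stage halves the tolerance by Lemma 3.4. For $n<n_0$ the solution then moves by at most $\eta_*/2$, and for $n\ge n_0$ it stays fixed. This proves the claim. At the end,

$$\Big\|u-\sum_i\chi_iv_i\Big\|=\Big\|\sum_i\chi_i(u-U_i)\Big\|\le C_\chi\eta_k\le\varepsilon.$$

Since $h_n^{-1}=O(k)$, each of the $k$ stages uses $O(k^{d-1})$ bits. □

The theorem also bounds the metric entropy of sets of local solutions. For rough nonlinear equations this entropy is, in order, no larger than for harmonic functions.

**Corollary 3.1** *Let $F$ satisfy Assumption 2.1, and let $D'\Subset D\subset\mathbb R^d$ be open. Consider all $v\in H$ with $\|v\|\le1$ such that $F(v)$ vanishes on $H_0^1(\Omega\cap D)$. Their restrictions to $\Omega\cap D'$ can be covered by $\exp(O(\log^d(1/\varepsilon)))$ balls of radius $\varepsilon$ in $H^1(\Omega\cap D')$.*

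**Proof:** Apply Theorem 3.1 to the operators $F(\cdot)-F(v)$, with $R=L(1)$ and the patches $\Omega\cap D$ and $\Omega\setminus\overline{D'}$. The data of the first processor do not depend on $v$, so its output is determined by the transcript. The output of the second processor vanishes on $D'$. □

## 4 Adaptive Wavelet Realization

### 4.1 Local Bases and Building Blocks

We fix a processor and drop the index $i$ from $v_i$, $z_i$ and $B_i$. No relation between the bases of different processors is assumed.

**Assumption 4.1** *The space $H_i$ has a Riesz basis $\{\psi_\lambda\}$ with $\lesssim2^{jd}$ indices on each level $|\lambda|=j\ge0$. There are sets $\Gamma_\lambda$ of diameter $\lesssim2^{-|\lambda|}$ such that $\psi_\lambda$ vanishes outside $\Gamma_\lambda$, and the $\lambda$-th coefficient of any function vanishing on $\Gamma_\lambda$ is zero. If $w$ has only coefficients of level at least $J$, then $\|w\|_{L_2}\lesssim2^{-J}\|w\|$.*

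These are standard properties of the lifted, compactly supported biorthogonal wavelets used in [8, 11]. We identify functions with their coefficient sequences, and $F(v)$ with $(\langle F(v),\psi_\lambda\rangle)_\lambda$.

Let $\operatorname{size}(v)$ be the cardinality of the smallest tree containing the support of the sequence $v$, and put

$$|v|_{\mathcal A^s}:=\sup_{n\ge0}\,(n+1)^s\inf\{\|v-w\|_{\ell_2}:\operatorname{size}(w)\le n\}.$$

This is a quasi-norm that does not increase when entries are deleted, and

$$|v|_{\mathcal A^s}\le\operatorname{size}(v)^s\|v\|_{\ell_2}.\tag{4.1}$$

Everything below applies equally to unrestricted approximation, with $\operatorname{size}(v)=\#\operatorname{supp}v$.

**Assumption 4.2** *For some $s>0$ the following hold on every patch. The bounds in (ii) and (iii) are uniform for $0<\eta\le1$ and inputs in a bounded subset of $\ell_2$.*

*(i) There is a $u_i\in H_i$ with $u_i=u$ on $B_i(2r)$ and $|u_i|_{\mathcal A^s}<\infty$.*

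*(ii) A routine* **RES**$[\eta,v]$ *approximates $F(v)$ to within $\eta$ in $\ell_2$. The size of its output and its cost are $O\big(\eta^{-1/s}(1+|v|_{\mathcal A^s}^{1/s})+\operatorname{size}(v)\big)$.*

*(iii) A routine* **COARSE**$[\eta,z]$ *deletes entries of $z$, at cost $O(\operatorname{size}(z)+1+|\log\eta|)$. Its output $w$ satisfies $\|z-w\|_{\ell_2}\lesssim\eta$. If $\|z-x\|_{\ell_2}\le\eta$, then $\operatorname{size}(w)=O(1+\eta^{-1/s}|x|_{\mathcal A^s}^{1/s})$ and $|w|_{\mathcal A^s}=O(1+|x|_{\mathcal A^s})$.*

*(iv) The integrals of $\psi_\lambda$ and $\psi_\lambda\psi_{\lambda'}$ over a cell, and the test whether a grid cube lies in $\Omega$, are available at a cost polynomial in $1/h$.*

Condition (i) concerns a localization of $u$ in each basis, rather than the best of all frame representations. It follows in the usual way from Besov regularity, cf. [11, (4.8)]. Conditions (ii) and (iii) describe the building blocks for a single basis. They are provided by [5, 7] under the hypotheses on the operator, the data and the quadrature made there; see also [11, Theorem 6.1] with one patch. Condition (iv) holds, for instance, for spline wavelets on affine patches of a polytope. Arithmetic operations and rounding have unit cost.

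### 4.2 Realization of LOCAL

Let $\kappa:=c\gamma$ with a sufficiently small constant $c$. Choose $J$ minimal such that $2^{-J}\le\kappa h$ and $\operatorname{diam}\Gamma_\lambda\le h/4$ for $|\lambda|\ge J$. Write $w=w^<+w^\ge$ for the splitting into *coarse* levels $|\lambda|<J$ and *fine* levels $|\lambda|\ge J$. There are $O(h^{-d})$ coarse indices, and

$$|\mu w^\ge|_h\le h^{-1}\|w^\ge\|_{L_2}\lesssim\kappa\|w\|.\tag{4.2}$$

Let $Y$ consist of those $w\in H_i$ for which $w^<$ vanishes outside $B(t)$ and $w^\ge$ involves only indices with $\Gamma_\lambda\subset B(t)$. All elements of $Y$ vanish outside $B(t)$. Conversely, $Y$ contains every $\varphi\in H$ that vanishes outside $B(t-h)$. Indeed, $\varphi=\theta_i\varphi\in H_i$, its fine indices satisfy $\Gamma_\lambda\subset B(t)$, and $\varphi^<=\varphi-\varphi^\ge$.

In the same way, $b_Q^<$ vanishes outside $Q$ for $Q\in S_i$. By (4.2), $|\mu_Qb_Q^<-1|\lesssim\kappa$. Normalizing these functions gives a linear map $\hat{\mathsf b}$ from $\mathbb R^{S_i}$ into the coarse part of $Y$, with $\mu\hat{\mathsf b}m=m$ and $\|\hat{\mathsf b}m\|\lesssim|m|_h$. For $w\in H_i$, the coarse function

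$$w^\sharp:=w^<+\hat{\mathsf b}\big((\mu w^\ge)|_{S_i}\big)$$

has the same means as $w$ on $S_i$ and satisfies $\|w^\sharp\|\lesssim\|w\|$. It belongs to $Y$ if $w$ does.

Put $W:=\{w\in Y:\mu w^<=0\}$, and let $\Pi$ be the $\ell_2$-orthogonal projector onto $W$. On the fine indices, $\Pi$ only deletes entries. On the coarse indices, it is a matrix of order $O(h^{-d})$ that can be computed from the integrals in Assumption 4.2(iv). We realize **LOCAL** as follows.

1. Compute the coarse vector $\hat p$ of least $\ell_2$-norm with $\mu(v+\hat p)=m^\xi$ on $S_i$.
2. Starting from $w=0$, perform a fixed number of damped Richardson steps $w:=w-\alpha'\,\Pi\,\mathbf{RES}[\kappa\eta,v+\hat p+w]$. Set $z:=v+\hat p+w$.
3. For each $\nu$, compute the coarse element $\phi_\nu\in Y$ of least $\ell_2$-norm with $\mu\phi_\nu=\mu(\chi_iE_\nu)$. Set $y_\nu:=\langle\mathbf{RES}[\kappa\eta,z],\phi_\nu\rangle_{\ell_2}$.

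**Lemma 4.1** *For suitable $c$ and $\alpha'$, and a number of Richardson steps independent of $h$ and $\eta$, the pair $(z,y)$ satisfies (L1)–(L4).*

**Proof:** Comparison with $p^\sharp$, where $p$ is given by (3.5), shows that $\|\hat p\|\lesssim\eta$. When testing with elements of $Y$, locality allows us to replace $v$ by $U_i$. Hence $w\mapsto\Pi F(v+\hat p+w)$ is strongly monotone on $W$, uniformly Lipschitz continuous for $\|w\|\lesssim\eta$, and of norm $\lesssim\eta$ at $w=0$. Its zero therefore has norm $\lesssim\eta$. As in Lemma 3.1, the exact Richardson step contracts towards this zero for small $\alpha'$. After a number of inexact steps depending only on $\kappa$ and the fixed constants, we have

$$\|w\|\lesssim\eta,\qquad\|\Pi F(z)\|_{\ell_2}\lesssim\kappa\eta.$$

This gives (L1). Since $\mu w=\mu w^\ge$, (4.2) bounds the left-hand side of (L2) by a multiple of $\kappa\eta$.

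Let $\varphi\in Y\cap\ker\mu$. Then $\varphi+\hat{\mathsf b}(\mu\varphi^\ge)\in W$, and the added term has norm $\lesssim\kappa\|\varphi\|$. As a functional on $Y$, $F(z)$ has norm $\lesssim\eta$. Thus

$$|\langle F(z),\varphi\rangle|\lesssim\kappa\eta\|\varphi\|\qquad\text{for all }\varphi\in Y\cap\ker\mu.\tag{4.3}$$

For $a\in\mathbb R^N$, the function $\sum_\nu a_\nu\phi_\nu$ is the coarse element of $Y$ of least $\ell_2$-norm with the means of $\chi_iEa$. Comparison with $(\chi_iEa)^\sharp$ shows that its norm is $\lesssim|a|$. Its difference from $\chi_iEa$ lies in $Y\cap\ker\mu$. By (4.3) and the accuracy of **RES**, the left-hand side of (L4) is $\lesssim\kappa\eta$. For small $c$ we obtain (L2)–(L4). □

### 4.3 Coarsening and Complexity

In the stages $n<n_0$, we let **REDUCE** be the identity and evaluate $F^{\sigma_n}$ by two calls of **RES**. For $n\ge n_0$, let $\Lambda'$ be the set of fine indices with $\Gamma_\lambda\subset B(t'+h)$. By (3.6) and (3.10), $z-u_i$ agrees on $B(t'+h)$ with $\theta_i(u_\xi+\varphi_i-\beta_i-u)$, which has norm $\lesssim\vartheta\eta$. Since the coefficients depend only locally on the function,

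$$\|(z-u_i)|_{\Lambda'}\|_{\ell_2}\le C_1\vartheta\eta,\tag{4.4}$$

with $C_1$ independent of $K$ and $\gamma$. We set

$$\mathbf{REDUCE}_i[z]:=z^<+\mathbf{COARSE}[C_1\vartheta\eta,z|_{\Lambda'}].\tag{4.5}$$

The fine wavelets outside $\Lambda'$ vanish on $B(t')$. The error $g_i$ committed by **COARSE** has only fine entries and norm $\lesssim\vartheta\eta$. By (4.2), it satisfies the requirement of Section 3.4.

**Theorem 4.1** *Under Assumptions 2.1, 2.2, 4.1 and 4.2,* **SOLVE** *produces finite wavelet expansions $v_i$ with*

$$\Big\|u-\sum_i\chi_iv_i\Big\|\le\varepsilon,\qquad\sum_i\operatorname{size}(v_i)=O(\varepsilon^{-1/s}).$$

*It uses $O(\varepsilon^{-1/s})$ operations, $O(\log^d(1/\varepsilon))$ bits and $O(\log(1/\varepsilon))$ rounds. The constants for size and work depend also on $s$ and the $|u_i|_{\mathcal A^s}$.*

**Proof:** In view of Theorem 3.1, only size and work remain to be estimated. The iterates are bounded in $\ell_2$, because stage $n$ adds a vector of norm $\lesssim\eta_n$, while **REDUCE** only deletes entries.

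Apply Assumption 4.2(iii) with $x=u_i|_{\Lambda'}$, using (4.4), and apply (4.1) to $z^<$. After every stage $n\ge n_0$ we obtain

$$\operatorname{size}(v)=O(h_n^{-d}+\eta_n^{-1/s}),\qquad|v|_{\mathcal A^s}^{1/s}=O(h_n^{-d}).\tag{4.6}$$

The constants here do not depend on the sizes of earlier iterates. Since $h_k^{-1}=O(1)$, the bound on the size of the output follows.

Within a stage, suppose that an iterate has size $O(h^{-d}\eta^{-1/s})$ and quasi-norm $O(h^{-ds})$. By Assumption 4.2(ii) and the form of $\Pi$, the next increment has size $O(h^{-d}\eta^{-1/s})$. Its norm is $O(\eta)$, so by (4.1) its quasi-norm is $O(h^{-ds})$. The same bounds hold for $\hat p$. There are only $O(1)$ increments before the first application of (4.5) and between two applications, and consecutive mesh sizes are comparable. Together with (4.6), this proves these bounds uniformly for all iterates.

It follows that the calls of **RES** and **COARSE**, the cell means and the coarse linear algebra in stage $n$ cost $O(h_n^{-a}\eta_n^{-1/s})$ operations, for a fixed exponent $a$. By (3.11),

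$$\sum_{n=1}^kh_n^{-a}\eta_n^{-1/s}=O\Big(\varepsilon^{-1/s}\sum_{n=1}^k(k-n+1)^{2a}\,2^{-(k-n)/s}\Big)=O(\varepsilon^{-1/s}).$$

By Lemma 3.3, the coding costs $k\exp(O(\log^2(k+1)))=O(\varepsilon^{-1/s})$ operations in total. □

## 5 Optimality of the Communication

The lower bounds use only the Poisson equation $-\Delta u=f$ with $\|f\|_{H'}\le1$. They rest on the classical packing argument of metric entropy [12].

**Lemma 5.1** *Let $D\subset\Omega$ be open, and let $V\subset H$ be a finite-dimensional subspace. Suppose that every $v\in V$ is harmonic in each patch that meets $D$, and that $\|v\|_{H^1(D)}\ge\sqrt\varepsilon\,\|v\|$. If $\varepsilon\le\varepsilon_0(\Omega)$, then every protocol of accuracy $\varepsilon$ needs at least $\frac14\dim V\cdot\log_2(1/\varepsilon)$ bits.*

**Proof:** Take $f=-\Delta v$ with $v$ in the unit ball of $V$. The processors whose patches meet $D$ have the same data for all these inputs. Hence the transcript determines the restriction of $\sum_iw_i$ to $D$.

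Let $\|\cdot\|_{H^1(\Omega)}\le C_P\|\cdot\|$. The restrictions of the solutions to $D$ contain a ball of radius $\sqrt\varepsilon$ in a subspace of $H^1(D)$ of dimension $\dim V$. This ball contains at least $(3C_P\sqrt\varepsilon)^{-\dim V}$ points at mutual distance at least $3C_P\varepsilon$. These points require different transcripts. □

**Theorem 5.1** *Suppose that the patches cover $\Omega$, and that $\Omega$ contains closed balls $B$ and $B'$ such that no patch meets both. Then there is a $c>0$ such that, for all small $\varepsilon$, every protocol of accuracy $\varepsilon$ needs at least $c\log^d(1/\varepsilon)$ bits. This holds even if the protocol only has to solve the Poisson equation.*

**Proof:** Write $B=\{|x|\le4\rho\}$ and $A:=\{3\rho<|x|<4\rho\}$. Let $\mathcal P_n$ be the span of the functions $|x|^{2-d-l}Y(x/|x|)$, where $Y$ is a spherical harmonic of degree $l$ and $1\le l\le n$. Then $\dim\mathcal P_n\gtrsim n^{d-1}$.

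Let $\zeta$ be smooth, with $\zeta=0$ for $|x|\le\rho$ and $\zeta=1$ for $|x|\ge2\rho$. For $p\in\mathcal P_n$, let $u_p\in H$ solve $\Delta u_p=\Delta(\zeta p)$. Then $u_p$ is harmonic in the connected open set $\Omega_\rho:=\Omega\setminus\{|x|\le2\rho\}$. The explicit radial factors give

$$\|u_p\|\le\|\nabla(\zeta p)\|_{L_2(\Omega)}\le e^{Cn}\|p\|_{L_2(A)}.$$

On $A$, the function $u_p$ is the sum of $p$ and a function that is harmonic in $B$. Its component along a spherical harmonic of degree $l$ thus has a radial part $a\tau^{2-d-l}+b\tau^l$, where the first term comes from $p$. The angle between these two powers in $L_2((3\rho,4\rho),\tau^{d-1}d\tau)$ is positive for every $l\ge1$ and tends to $\pi/2$ as $l\to\infty$. Hence $\|p\|_{L_2(A)}\lesssim\|u_p\|_{L_2(A)}$. In particular, $p\mapsto u_p$ is injective.

We now use interior propagation of smallness [2]. Since $A$ and $B'$ are compactly contained in $\Omega_\rho$, there are $C$ and $\omega\in(0,1)$ such that

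$$\|w\|_{L_2(A)}\le C\|w\|_{L_2(B')}^{\omega}\|w\|_{L_2(\Omega_\rho)}^{1-\omega}$$

for all $w$ that are harmonic in $\Omega_\rho$. Combining the last three estimates gives $\|u_p\|\le e^{C'n}\|u_p\|_{L_2(B')}$.

Choose $n:=\lfloor\log(1/\varepsilon)/(2C')\rfloor$. Lemma 5.1, applied to $V=\{u_p:p\in\mathcal P_n\}$ and the interior of $B'$, gives the claim. □

## 6 Many Patches and Thin Overlap

So far the constants depend on the covering. We now make this dependence explicit in a model geometry. Divide $\Omega=(0,1)^d$ into closed subcubes $C_i$ of side $r=2^{-j_0}\le1/4$, and let

$$\Omega_i:=\{x\in\Omega:\operatorname{dist}_\infty(x,C_i)<\delta\},\qquad0<\delta\le r/4.$$

For the upper bound, all processors follow one global iteration exactly, on shrinking regions. This is the ghost zone technique of [10], applied to a multilevel frame. It requires neighbours to hold identical infinite expansions, so we make no claim about work in this section.

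**Theorem 6.1** *There is an $\varepsilon_0>0$ such that, for $\varepsilon\le\min\{\delta,\varepsilon_0\}$, the least communication of a protocol of accuracy $\varepsilon$ is bounded above and below by positive multiples of*

$$r^{-1}\delta^{1-d}\log^d(1/\varepsilon).$$

*These multiples and $\varepsilon_0$ depend only on $d$, $R$ and $L$.*

On average, each of the $r^{-d}$ processors thus sends a number of bits of order $(r/\delta)^{d-1}\log^d(1/\varepsilon)$.

**Proof:** *Upper bound.* Let $\phi_\lambda$ run through the interior hat functions of all grids $2^{-j}\mathbb Z^d$, $j\ge1$, normalized in $H$. They form a frame [17], that is, $\sum_\lambda\langle g,\phi_\lambda\rangle^2\eqsim\|g\|_{H'}^2$ for $g\in H'$. With $\mathcal Sg:=\sum_\lambda\langle g,\phi_\lambda\rangle\phi_\lambda$, the expression $\|v\|_*^2:=\langle\mathcal S^{-1}v,v\rangle$ defines an equivalent norm on $H$.

Choose $e_0\eqsim R$ with $\|u\|_*\le e_0$. By monotonicity and stability, there are $\alpha>0$ and $\varrho<1$ such that

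$$\|v-\alpha\mathcal SF(v)-u\|_*\le\varrho\|v-u\|_*\qquad\text{if }\|v-u\|_*\le e_0.$$

Put $e_n:=e_0((1+\varrho)/2)^n$, $v^0:=0$ and

$$v^{n+1}:=v^n-\alpha\sum_\lambda c_\lambda^n\phi_\lambda.$$

If $(c_\lambda^n)$ differs from $(\langle F(v^n),\phi_\lambda\rangle)$ in $\ell_2$ by at most $ce_n$, with a small constant $c$, then $\|v^n-u\|_*\le e_n$ for all $n$. So $k\eqsim\log(1/\varepsilon)$ steps suffice.

Let $h:=\delta/(2k+2)$ and $D_i^n:=\{x\in\Omega:\operatorname{dist}_\infty(x,C_i)<\delta-(n+1)h\}$. Let $(\chi_i)$ now be a Lipschitz partition of unity with $|\nabla\chi_i|\lesssim1/\delta$, where $\chi_i$ vanishes outside $D_i^k$. We arrange that processor $i$ knows $v^n$ exactly on $D_i^n$. By locality, it can then test $F(v^n)$ with any function that vanishes outside $D_i^n$. Its final output is $\chi_iv^k$.

In step $n$, call $\lambda$ *public* if its level is at most $j_0$, or if the open support of $\phi_\lambda$ meets both $D_i^{n+1}$ and $\Omega\setminus D_i^n$ for some $i$. The level $j$ of a public index satisfies $2^{1-j}\ge h$. The boundaries of the $D_i^n$ lie in $\lesssim1/r$ coordinate hyperplanes. Hence there are $\lesssim r^{-1}2^{j(d-1)}$ public indices on level $j$, and their total number is $N\lesssim r^{-1}h^{1-d}$.

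For indices that are not public, we take the exact coefficient. Processor $i$ can compute all such coefficients that affect $D_i^{n+1}$. It remains to broadcast the public coefficients with accuracy $\Delta:=ce_n/\sqrt N$. All processors then use the broadcast values. There are three cases.

- If $2^{-j}\le\delta/2$, one processor can compute the coefficient, and it sends the nearest multiple of $\Delta$. The squares of the integers sent sum to $\lesssim N$, so $\lesssim N$ bits suffice.
- If $\delta/2<2^{-j}\le r$, the coefficient is a sum of boundedly many locally known terms $\langle F(v^n),\chi_i\phi_\lambda\rangle$, each of modulus $\lesssim e_n/\delta$. Each term is sent with an accuracy that is a small multiple of $r^d\Delta$. This takes $\lesssim\log(k/\delta)\lesssim k$ bits, since $\varepsilon\le\delta$. There are $\lesssim r^{-1}\delta^{1-d}$ such terms.
- If $j<j_0$, then $\phi_\lambda$ is a combination of at most $r^{-d}$ functions of level $j_0$, with weights in $[0,1]$. Its coefficient is therefore already known to within $\Delta$.

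One step thus costs $\lesssim r^{-1}\delta^{1-d}(k^{d-1}+k)$ bits. Since $d\ge2$, the upper bound follows.

*Lower bound.* Let $a$ run through $r,3r,\dots,1-3r$, and let $D$ be the union of the slabs $\{x\in\Omega:a+\delta<x_1<a+r-\delta\}$. Put $\Lambda:=c\log(1/\varepsilon)/\delta$ with a small constant $c$. For small $\varepsilon_0$ we have $\Lambda\ge1/\delta$. For each integer vector $\nu\in[\Lambda,2\Lambda]^{d-1}$, set $\omega:=\pi|\nu|$ and

$$u_{a,\nu}(x):=g_{a,\omega}(x_1)\prod_{l=1}^{d-1}\sin(\pi\nu_lx_{l+1}).$$

Here $g_{a,\omega}(x_1)=e^{-\omega(x_1-a+\delta)}$ on $[a-\delta,a+r+\delta]$, and $g_{a,\omega}$ decreases linearly to zero over a distance $1/\omega\le\delta$ on either side.

These functions belong to $H$ and are harmonic in every patch that meets $D$. Their gradients are mutually orthogonal both on $\Omega$ and on $D$, and

$$\|u_{a,\nu}\|^2\lesssim\omega,\qquad\|\nabla u_{a,\nu}\|_{L_2(D)}^2\gtrsim\omega e^{-4\omega\delta}.$$

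For small $c$ and $\varepsilon_0$, their span therefore satisfies the hypotheses of Lemma 5.1. Its dimension is $\gtrsim r^{-1}\Lambda^{d-1}$, which proves the lower bound. □

It remains open whether the bound of Theorem 6.1 can be attained together with optimal work, with constants that are uniform in $r$ and $\delta$.
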